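# The Cost of Plugging In a Time-varying Covariance Matrix, and When Characteristics Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies portfolios computed from an estimated covariance matrix when the loadings of $N$ assets on a few strong latent factors drift over $T$ dates with Hölder smoothness $\beta$. One matrix must serve every fixed, diversifiable portfolio target. We assume serially independent shocks, exogenous characteristics, known smoothness, and a consistent estimator of the error covariance matrix. Without characteristics and for $\beta>1/2$, the oracle variance is asymptotically attainable if and only if $N=o(T^{2\beta/(\beta+1)})$ for factor-structured estimators, $N=o(T^{4\beta/(2\beta+1)})$ for positive definite estimators, and $N=o(T^{2\beta})$ for unrestricted rules. Characteristics that explain the loadings with sieve error $J^{-\eta}$, $\eta\ge1$, close both gaps. For factor-structured estimators, the gain grows with the speed of the drift. However, such an estimator cannot obtain this gain and also remain consistent at the optimal rate when the characteristics are useless.

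## 1. Introduction

A large covariance matrix is usually estimated in order to be inverted. A provider publishes one matrix, and each user multiplies its inverse by a target vector, such as a vector of ones or of expected returns. When factor loadings drift, only recent observations are informative. It is then natural to ask how many assets this procedure can handle, and whether asset characteristics raise the limit.

Jung (2019) proposes two estimators for this setting. One uses local principal components (local PCA), and the other first projects returns on characteristics (local PPCA). That paper points out a puzzle: its convergence rate with characteristics is no faster than its rate without them. Yet its simulations indicate that characteristics help, especially when loadings change quickly. In its portfolio study, local PPCA wins in a crisis period and loses in a calm one.

We address the puzzle with matching upper and lower bounds for out-of-sample portfolio variance. The shocks are serially independent, the characteristics are exogenous, and the error covariance matrix can be estimated consistently. Targets are fixed and bounded away from the loading space. There are three findings.

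First, plugging in a covariance matrix has a polynomial cost. Suppose that $\beta>1/2$ and there are no characteristics. The optimal relative excess variances of factor-structured estimators, positive definite estimators, and unrestricted rules are, respectively,

$$
\frac{N}{T^{2\beta/(\beta+1)}},\qquad 
\Big(\frac{N^{2\beta+1}}{T^{4\beta}}\Big)^{1/(2\beta+3)},\qquad 
\Big(\frac{N}{T^{2\beta}}\Big)^{1/(2\beta+1)}.
$$

Each rate is exact when it tends to zero and dominates both $1/N$ and the squared error in estimating the error covariance matrix. For Lipschitz loadings, the corresponding limits on $N$ are $T$, $T^{4/3}$ and $T^2$.

Second, characteristics remove this cost. At a given speed of drift they leave the third rate unchanged. If their sieve error is $J^{-\eta}$ with $\eta\geq1$, they allow a factor-structured estimator to attain it. If part of the loadings is unexplained, they improve the factor-structured rate only when the drift exceeds an explicit speed.

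Third, the gain requires trusting the characteristics. A factor-structured estimator that is consistent at the optimal rate when they are useless gains nothing in rate when they are exactly right.

The closest literature is as follows. Motta et al. (2011), Su and Wang (2017) and Wang et al. (2021) estimate smoothly varying factor models. Connor et al. (2012), Fan et al. (2016) and Chen et al. (2021) model loadings through characteristics. Ding et al. (2021) give sufficient conditions for an estimated minimum variance portfolio to match the oracle, and Fan et al. (2024) do so with time-varying loadings. Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) identify the bias that noise in sample eigenvectors creates in optimized portfolios. They correct it for one given target in a static model. We determine how much of this bias a single matrix can remove for all targets under drift. The many-user formulation is due to Donoho and Ghorbani (2018), whose model is static and whose worst target may depend on the estimation error. Our lower bounds are related in spirit to the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023). The unrestricted rate is a benchmark, and its lower bound is a standard two-point argument (Tsybakov, 2009). The main contribution concerns the other two classes.

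Section 2 describes the models, Section 3 constructs the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The constant $C$ may change from line to line. Limits are taken as $N\to\infty$, and $T$ may depend on $N$.

## 2. The Models

### 2.1. Time-varying Factor Model

Consider

$$
y_t=\Lambda_tf_t+u_t,\qquad t=1,\dots,T+1,
$$

where $y_t\in\mathbb R^N$ and the latent factor $f_t$ has a fixed, known dimension $R$. The covariance matrix of $y_t$ is $\Sigma_t=\Lambda_t\Sigma_{f,t}\Lambda_t'+\Sigma_{u,t}$. We observe $y_1,\dots,y_T$ and hold a portfolio at date $T+1$. The symbols $\Sigma,\Lambda,\Sigma_f,\Sigma_u$ without a date refer to $T+1$.

### 2.2. Time-varying Characteristic-based Factor Model

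At each date, evaluate a sieve basis at the characteristics, orthonormalize the resulting vectors, and complete them to an orthogonal $N\times N$ matrix $Q_t$. We treat the $Q_t$ as known and nonrandom, and write

$$
\Lambda_t=\sqrt N\,Q_t\,G\Big(\frac{t-T-1}{\tau}\Big).
$$

The $N\times R$ function $G$ is smooth, and $\tau>0$ is the time scale of the drift. The usual rescaled-time model has $\tau=T$, and a smaller $\tau$ means faster change. The matrices $Q_t$ need not be smooth in $t$.

Let $P_J$ be the projection on the first $J$ coordinates. The quality of the characteristics is described by a nonincreasing sequence $\alpha_J\in[0,\infty]$, with $\alpha_N=0$, such that

$$
\sup_s\|(I-P_J)G(s)\|\le\alpha_J,\qquad 4R\le J\le N. \tag{2.1}
$$

The sieve condition in Jung (2019) corresponds to $\alpha_J\asymp J^{-\eta}$ with $\eta\ge2$. An unexplained component of size $\zeta$ gives $\alpha_J=J^{-\eta}+\zeta$ for $J<N$. The phrase *without characteristics* means that $\alpha_J=\infty$ for $J<N$. Both $\tau$ and $(\alpha_J)$ may depend on $N$.

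### 2.3. Portfolio Regret

For a target $a\in\mathbb R^N$, the regret of a portfolio direction $w$ is

$$
\mathcal R(w;a)=\frac{(w'\Sigma w)(a'\Sigma^{-1}a)}{(a'w)^2}-1,
$$

with $\mathcal R=\infty$ if $a'w=0$. It is the relative excess variance of $w/(a'w)$ over the best portfolio satisfying $a'w=1$. The target $a=\mathbf 1$ gives the global minimum variance portfolio. We consider nonrandom targets in the diversifiable set

$$
\mathcal A=\{a\ne0:\ a'\Sigma^{-1}a\ge |a|^2/C_0\},
$$

where $C_0\ge4$ is a fixed constant.

An estimator is a matrix $\widehat\Omega$ computed without knowledge of $a$. Its user holds $w=\widehat\Omega a$. We compare three nested classes.

- **Class F (factor-structured).** Here $\widehat\Omega^{-1}=LL'+D$, where $L$ has at most $\bar R$ columns and $D$ is symmetric with eigenvalues in $[1/C_1,C_1]$. The constants $\bar R\ge R$ and $C_1\ge C_0$ are arbitrary but fixed.
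- **Class P (positive definite).** The matrix $\widehat\Omega$ is symmetric and positive definite.
- **Class A (all matrices).** There is no restriction.

Local PCA and local PPCA, with any bandwidth, belong to class F once the eigenvalues of the thresholded error covariance matrix are clipped to a fixed interval.

## 3. Estimation

### 3.1. Local Estimator of the Loading Space

We index the amount of smoothing by the squared bias $r>0$ that it allows in $\Lambda$. The corresponding window, sieve dimension and total variance are

$$
n_r=\min\{T,\ \tau(r/N)^{1/(2\beta)}\},\qquad 
J_r=\min\{J\ge4R:\ N\alpha_J^2\le r\},\qquad 
v_r=\frac{J_r}{n_r}.
$$

Thus $n_r$ is nondecreasing in $r$, while $J_r$ and $v_r$ are nonincreasing. Each estimator has one tuning level $x$, specified in Theorem 4.1. Put $\varepsilon=\sqrt{x/N}$.

Split the dates into folds $j=0,1,2,3$ according to $t \bmod 4$. Let $\operatorname{av}_{j,n}$ denote the average over dates in fold $j$ with $1\le T+1-t\le n$, and set $z_t=Q_t'y_t$. Fold 0 supplies an estimator $D$ of $\Sigma_u$ and the matrix $W$ of the $R$ leading orthonormal eigenvectors of $\operatorname{av}_{0,n_x}z_tz_t'$.

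As in Fan and Liao (2022), we use the weighted averages $\widehat f_t=W'z_t/\sqrt N$ as factor proxies. Let $\ell=\lceil\beta\rceil-1$. For a window $n$, put

$$
s_t=(t-T-1)/n,\qquad p_t=(1,s_t,\dots,s_t^\ell)'\otimes\widehat f_t .
$$

Let $\widehat B_j(n)$ be the first $R$ columns of the local polynomial coefficient

$$
N^{-1/2}(\operatorname{av}_{j,n}z_tp_t')(\operatorname{av}_{j,n}p_tp_t')^{-1},
$$

and define

$$
\widehat V_j(r)=D^{-1/2}Q_{T+1}P_{J_r}\widehat B_j(n_r).
$$

Inverses of singular matrices are read as Moore–Penrose inverses. Each estimator below has the form $\widehat\Omega_*=D^{-1/2}\Psi_*D^{-1/2}$.

### 3.2. Factor-structured Estimator

Take $\widehat V=\widehat V_1(x)$ and $\widehat\Sigma_f=\operatorname{av}_{1,n_x}\widehat f_t\widehat f_t'$, and set

$$
\Psi_F=(I+N\widehat V\widehat\Sigma_f\widehat V')^{-1}.
$$

This is a local polynomial counterpart of local PPCA, and of local PCA when $J_x=N$. It uses the same noisy loadings to measure factor exposure and to hedge it. The squared noise therefore remains in the portfolio as an exposure.

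### 3.3. Unrestricted and Positive Definite Estimators

Independent estimates can separate the two roles. With $\widetilde V=\widehat V_3(x)$, define

$$
M=I-\widehat V(\widetilde V'\widehat V)^{-1}\widetilde V',\qquad 
U=\widehat V(\widehat V'\widehat V)^{-1},\qquad 
\Pi=I-\widehat VU'. \tag{3.1}
$$

The unrestricted estimator is $\Psi_A=M$, with $\widehat V=\widehat V_1(x)$. It is not symmetric in general.

The positive definite estimator combines several windows. Let $r_k=2^kx$, and let $K$ be the first $k\geq 0$ with $v_{r_k}^2\le Nx$. If $K=0$, set $\Psi_P=\Psi_F$. Otherwise use $\widehat V=\widehat V_1(r_K)$ in (3.1). Put $V_K=\widehat V$ and, for $k<K$,

$$
V_k=\widehat V_2(r_k),\qquad Z_k=M(V_k-V_{k+1}),\qquad 
\omega_k=(r_kv_{r_k}/N)^{1/4}.
$$

With $S=\sum_{k<K}\omega_k$ and $\lambda_k=\varepsilon\omega_k/S$, set

$$
\Psi_P=\Pi+\sum_{k<K}\lambda_k^{-1}(Z_k-\lambda_kU)(Z_k-\lambda_kU)'+N^{-1}I. \tag{3.2}
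$$

The cross terms telescope and correct the hedge. The terms $Z_kZ_k'/\lambda_k$ keep the matrix positive definite. They can be large, but they point in noisy directions that are almost orthogonal to any fixed target.

## 4. Assumptions and Asymptotic Properties

### 4.1. Rates of Convergence

**Assumption 4.1 (Loadings).** The function $G$ on $(-\infty,0]$ satisfies (2.1), and its singular values are at least $1/C_0$. For a fixed $\beta>0$, we have $\|G^{(k)}(s)\|\le C_0$ for $0\le k\le\ell$ and $\|G^{(\ell)}(s)-G^{(\ell)}(s')\|\le C_0|s-s'|^{\beta-\ell}$.

**Assumption 4.2 (Factors and Errors).** The pairs $(f_t,u_t)$ are independent over $t$, have mean zero, and satisfy $\mathbb E u_tf_t'=0$. The eigenvalues of $\Sigma_{f,t}$ and $\Sigma_{u,t}$ lie in $[1/C_0,C_0]$. For all unit vectors $b$, $\mathbb E(b'f_t)^4\le C_0$ and $\mathbb E(b'u_t)^4\le C_0$.

**Assumption 4.3 (Error Covariance Matrix).** The symmetric matrix $D$ depends only on fold 0 and has eigenvalues in $[1/C_0,C_0]$. Moreover $\|D-\Sigma_u\|=O_p(\nu)$ for some $\nu\to0$, uniformly over the models considered.

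If $Q_t$ is constant, the smoothness in Assumption 4.1 holds whenever the individual loading functions are uniformly Hölder. Assumption 4.3 holds with $\nu=0$ if $\Sigma_u$ is known. For sparse $\Sigma_u$, it follows from a local version of the POET estimator of Fan et al. (2013). We record this standard fact in the form needed here.

**Proposition 4.1.** *Let Assumptions 4.1 and 4.2 hold. Suppose that the $y_{it}$ are uniformly sub-Gaussian, the rows of $\Lambda$ are bounded,*

$$
\|\Sigma_t-\Sigma\|_{\max}\le C\{(T+1-t)/\tau\}^{\beta\wedge1},
\qquad \max_i\sum_j|(\Sigma_u)_{ij}|^q\le m_N
$$

*for some $q\in[0,1)$. For $n\le T$, let $\delta_N=\sqrt{\log N/n}+(n/\tau)^{\beta\wedge1}+N^{-1/2}$. If $m_N\delta_N^{1-q}\to0$, then Assumption 4.3 can be met with $\nu=m_N\delta_N^{1-q}$.*

The three rates are

$$
\begin{aligned}
\rho_A&=\sup_{r>0}\min\{r,\ 1/n_r\},\\
\rho_P&=\rho_A\vee\sup_{r>0}\min\big\{r,\ v_r^2/N,\ \sqrt{rv_r/N}\big\},\\
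\rho_F&=\rho_A\vee\sup_{r>0}\min\{r,\ v_r^2/N\}.
\end{aligned}
$$

They satisfy $\rho_A\le\rho_P\le\rho_F$, and $\rho_A$ does not depend on $(\alpha_J)$.

**Theorem 4.1 (Upper bounds).** *Let Assumptions 4.1–4.3 hold. Take $x=2\rho_*+1/N$ for $*\in\{F,A\}$, and $x=2\rho_P\log^2N+1/N$ for $*=P$. If $x\to0$, then*

$$
\mathcal R(\widehat\Omega_*a;a)=O_p(x+\nu^2)
$$

*uniformly over the models and over $a\in\mathcal A$. Without characteristics and for $\beta\ne1/2$, the factor $\log^2N$ can be omitted.*

Call a model *Gaussian* if it satisfies Assumption 4.1 and all entries of $f_t$ and $u_t$ are independent standard normal variables.

**Theorem 4.2 (Lower bounds).** *Let $*\in\{F,P,A\}$ and $N\rho_*\to\infty$. There is $c>0$ such that, for all large $N$ and every estimator in class $*$, some Gaussian model and some $a\in\mathcal A$ satisfy*

$$
\mathbb P\{\mathcal R(\widehat\Omega a;a)>c\min(\rho_*,1)\}\ge1/20.
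$$

*(i) The bound for $*=A$ applies to every portfolio rule, even one that knows the target.*

*(ii) Suppose that there are no characteristics, $Q_t=I$, and $N$ is a power of two. If an estimator in class F is equivariant under sign changes of individual assets, the bound for $*=F$ holds with $a=\mathbf 1$.*

Local PCA with symmetric thresholding is sign-equivariant. Part (ii) therefore limits its global minimum variance portfolio for every bandwidth.

The two theorems match when $\rho_*\to0$, $N\rho_*\to\infty$ and $\nu^2=O(\rho_*)$, apart from the stated logarithm. They apply together to any family satisfying Assumptions 4.1–4.3 that contains the Gaussian models constructed in Appendix B. We call such a family *admissible*.

One admissible family consists of all models satisfying Assumptions 4.1 and 4.2 with $\Sigma_u=I$. Another is the sparse family of Proposition 4.1, with large enough constants, when $N$ is a power of two and $Q_t$ is a fixed Haar basis, as with nested sorts on a characteristic. In that basis the constructed loadings are entrywise bounded and Hölder. If also $\tau=T$, $\beta\le1$, $q=0$ and $m_N=O(1)$, the best window in Proposition 4.1 gives $\nu^2=O(\rho_A+1/N)$. Estimating $\Sigma_u$ then does not affect the rates.

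### 4.2. Comparison of the Results with and without Characteristics

**Corollary 4.1.** *Let $1\le\tau\le T$ and $N\ge\tau^{\beta/(\beta+1)}$. Then $\rho_A=(N/\tau^{2\beta})^{1/(2\beta+1)}$.*

*(i) Without characteristics, $\rho_F$ equals $\rho^\circ:=N\tau^{-2\beta/(\beta+1)}$. If also $\beta>1/2$ and $N\le\tau^3$, then $\rho_P=(N^{2\beta+1}/\tau^{4\beta})^{1/(2\beta+3)}$.*

*(ii) If $\alpha_J=J^{-\eta}+\zeta$ for $J<N$, with $\eta\ge1$ and $0\le\zeta\le1$, then*

$$
\rho_F\asymp\rho_A+\min\{N\zeta^2,\rho^\circ\}.
$$

Under (ii), characteristics improve the factor-structured rate by the factor

$$
\frac{\rho^\circ}{\rho_F}\asymp 1\vee\min\Big\{\big(N\tau^{-\beta/(\beta+1)}\big)^{2\beta/(2\beta+1)},\ \zeta^{-2}\tau^{-2\beta/(\beta+1)}\Big\}.
$$

This factor grows as $\tau$ falls, which gives a precise form to the claim of Jung (2019) that characteristics are more useful under rapid change. It diverges if and only if $\tau^{\beta/(\beta+1)}=o(\min\{N,1/\zeta\})$.

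**Corollary 4.2.** *Let $\tau=T$ and $\beta>1/2$. Over an admissible family, some estimator in a given class has regret tending to zero in probability, uniformly over models and $a\in\mathcal A$, if and only if the corresponding condition below holds.*

| Class | Without characteristics | $\alpha_J=J^{-\eta}$ for $J<N$, $\eta\ge1$ |
|---|---|---|
| Factor-structured | $N=o(T^{2\beta/(\beta+1)})$ | $N=o(T^{2\beta})$ |
| Positive definite | $N=o(T^{4\beta/(2\beta+1)})$ | $N=o(T^{2\beta})$ |
| Unrestricted | $N=o(T^{2\beta})$ | $N=o(T^{2\beta})$ |

One might hope to test the characteristics first and use them only if they pass. The last theorem shows that this cannot deliver both optimal rates within class F.

**Theorem 4.3 (No adaptation).** *Let $1\le\tau\le T$, $\rho^\circ\to0$ and $N\rho^\circ\to\infty$. Suppose that an estimator in class F has regret $O_p(\rho^\circ)$ uniformly over $a\in\mathcal A$ and over the Gaussian models without characteristics. Let $\mathbb P_0$ be the Gaussian model in which $G$ is constant and equals the first $R$ columns of the identity. Then there is $c>0$ such that, for all large $N$, some $a\in\mathcal A$ satisfies*

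$$
\mathbb P_0\{\mathcal R(\widehat\Omega a;a)>c\rho^\circ\}\ge1/4.
$$

Under $\mathbb P_0$ the characteristics are exact. The estimator of Section 3.2 that trusts them, with $D=I$, has regret $O_p(\rho_A)=o_p(\rho^\circ)$. Thus no factor-structured estimator attains both optimal rates.

## 5. Conclusion

Drifting loadings force a portfolio to rely on a short window, and a short window gives noisy loadings. Factor-structured estimators turn that noise into factor exposure. General positive definite estimators can avoid part of the loss, and unrestricted rules can avoid all of it at the level of rates. Accurate characteristics reduce the noise enough for a factor-structured estimator to do the same.

The results have limits. The tuning uses $\beta$, $\tau$ and $(\alpha_J)$, although Theorem 4.3 shows that some prior knowledge is unavoidable in class F. The upper bound for class P has a logarithmic gap in general. Serial dependence is not covered, and neither are characteristics or targets computed from the same returns. The last restriction is essential to the construction (3.2).

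## Appendix A: Upper Bounds

Throughout, $x\to0$, $x\ge1/N$ and $x>\rho_A$. Hence

$$
1/n_x\le x,\qquad v_x\le Nx,\qquad 1/N\le\varepsilon\le x. \tag{A.1}
$$

Since $\mathbb E|z_t|^4\le CN^2$, the matrix $N^{-1}\operatorname{av}_{0,n_x}z_tz_t'$ is within $O_p(n_x^{-1/2})$ of its mean. Since $n_x/\tau\to0$, that mean is $G(0)(\operatorname{av}_{0,n_x}\Sigma_{f,t})G(0)'+o(1)$ in spectral norm. The leading term has rank $R$, and its nonzero eigenvalues are bounded below. Thus $\|(I-WW')G(0)\|=o_p(1)$.

With probability tending to one, the singular values of $W'G(0)$ are therefore at least $1/(2C_0)$. We condition on such a realization of fold 0 and put

$$
B(s)=G(s)\{W'G(s)\}^{-1},\qquad V=D^{-1/2}Q_{T+1}B(0).
$$

The singular values of $V$ lie in $[1/C,C]$.

**Lemma A.1.** *Let $j\in\{1,2,3\}$ and $x\le r\le2\sqrt N$. There is an event of probability at least $1-C/n_r$, determined by fold $j$ and $n_r$, with the following property. The error $E=\widehat V_j(r)-V$, set to zero outside this event, satisfies*

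$$
\mathbb E\|E\|^2\le C\,\frac{v_r+r}{N},\qquad 
\mathbb E\|E'H\|^2\le C\,\frac rN\,\mathbb E\|H\|^2
$$

*for every matrix $H$ with at most $R$ columns that is independent of fold $j$.*

*Proof.* Write $n=n_r$, $e_t=Q_t'u_t$ and $B_t=B((t-T-1)/\tau)$. We have $(n/\tau)^{2\beta}\le r/N\to0$. So $W'G(s)$ has a bounded inverse on the window, and $B$ is $\beta$-Hölder there with a bounded constant. Hence $B_t$ is a polynomial of degree $\ell$ in $s_t$ with constant term $B(0)$, plus a remainder $\Delta_t$ with $\|\Delta_t\|^2\le Cr/N$. Also,

$$
z_t/\sqrt N=B_t\widehat f_t+N^{-1/2}(I-B_tW')e_t .
$$

Therefore $\widehat B_j(n)-B(0)$ consists of the first $R$ columns of $\Xi\Gamma^{-1}$, where

$$
\Gamma=\operatorname{av}_{j,n}p_tp_t',\qquad 
\Xi=\operatorname{av}_{j,n}\{\Delta_t\widehat f_t+N^{-1/2}(I-B_tW')e_t\}p_t'.
$$

We have $\mathbb E|p_t|^4\le C$ and $\mathbb E\widehat f_t\widehat f_t'\succeq I/C$. The Gram matrix of $(1,s_t,\dots,s_t^\ell)$ converges to a positive definite matrix, so $\mathbb E\Gamma\succeq I/C$. By Chebyshev's inequality, $\|\Gamma^{-1}\|\le C$ with probability at least $1-C/n$. This is the required event.

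Since $e_t$ and $f_t$ are uncorrelated, $\|\mathbb Ee_tp_t'\|\le C/\sqrt N$. For a fixed matrix $A$, the Cauchy–Schwarz inequality applied to each row gives $\mathbb E\|A(I-B_tW')e_tp_t'\|_F^2\le C\|A\|_F^2$. Independence over $t$ then yields

$$
\mathbb E\|A\Xi\|^2\le C\Big\{\|A\|^2\Big(\frac rN+\frac1{N^2}\Big)+\frac{\|A\|_F^2}{Nn}\Big\}.
$$

Apply this with $A=P_{J_r}$, and conditionally on $H$ with $A=H'D^{-1/2}Q_{T+1}P_{J_r}$. The claims follow from $\|(I-P_{J_r})B(0)\|^2\le Cr/N$ and $\max(1/n,1/N)\le r$. ∎

The windows $n_{r_k}$ grow geometrically until they equal $T$. The exceptional events used below thus have total probability $O(1/n_x)=o(1)$. We replace each estimate by $V$ on its exceptional event, which preserves independence across folds.

Take $a\in\mathcal A$ with $|a|=1$, and write $\bar a=D^{-1/2}a$.

**Lemma A.2.** *Suppose that*

*(a) $|V'\Psi\bar a|=O_p(\varepsilon)$, and*

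*(b) $\Psi\bar a=\bar a-Vh+e$, with $|h|=O_p(1)$ and $|e|=O_p(\sqrt x)$.*

*Then $w=D^{-1/2}\Psi\bar a$ satisfies $\mathcal R(w;a)=O_p(x+\nu^2)$.*

*Proof.* With $H_0=W'G(0)$, we have $\Lambda=\sqrt ND^{1/2}VH_0$. So (a) gives $|\Lambda'w|=O_p(\sqrt x)$. By (b), $|w|=O_p(1)$ and

$$
\Sigma w-a=(\Sigma_u-D)w+D^{1/2}e+\Lambda(\Sigma_f\Lambda'w-N^{-1/2}H_0^{-1}h).
$$

Both $\|\Sigma^{-1/2}\|$ and $\|\Sigma^{-1/2}\Lambda\|$ are bounded. Hence $|\Sigma^{1/2}w-\Sigma^{-1/2}a|=O_p(\nu+\sqrt x)$. The regret is the squared tangent of the angle between these two vectors, and $|\Sigma^{-1/2}a|^2\ge1/C_0$. ∎

**Proof of Theorem 4.1.** We verify (a) and (b). Write $E=\widehat V-V$ and $\widetilde E=\widetilde V-V$. In each case below, both errors are $O_p(\sqrt x)$, so $M$, $U$ and $(\widetilde V'\widehat V)^{-1}$ are $O_p(1)$. We use the identities

$$
V'M=-\widetilde E'M,\qquad V'\Pi=-E'\Pi,\qquad V'U=I-E'U .
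$$

*Class A.* Lemma A.1 and (A.1) give $\|E\|=O_p(\sqrt x)$, which proves (b). They also give

$$
|V'M\bar a|\le|\widetilde E'\bar a|+O_p(1)\|\widetilde E'\widehat V\|=O_p(\varepsilon).
$$

*Class F.* Since $x>\rho_F$, we have $v_x^2\le Nx$. Thus $\|E\|^2=O_p(\varepsilon)$. Since $\widehat\Sigma_f$ is a diagonal block of $\Gamma$, we have $\|\Psi_F-\Pi\|=O_p(1/N)$. Condition (b) follows from $\Pi\bar a=\bar a-VU'\bar a-EU'\bar a$. Condition (a) follows from

$$
V'\Pi\bar a=-E'\bar a+(E'V+E'E)U'\bar a=O_p(\varepsilon).
$$

*Class P.* The preceding argument covers $K=0$. Let $K\ge1$ and abbreviate $v_k=v_{r_k}$.

*Step 1: the scales.* For $k<K$, both $r_k$ and $v_k^2/N$ exceed $\rho_P$. The definition of $\rho_P$ therefore gives $\omega_k^2\le\rho_P\le x$. It follows that

$$
r_k\le Nx^2/v_k\le\sqrt{Nx}<v_k .
$$

Hence $r_K\le2\sqrt{Nx}$, $K\le C\log N$, and $\|E\|^2=O_p(\varepsilon)$. Moreover $S^2\le K^2\rho_P\le Cx$.

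Without characteristics, $\omega_k=(r_k/n_{r_k})^{1/4}$ is the maximum of two geometric sequences. Their ratios differ from one if $\beta\ne1/2$. In that case $S^2\le C\max_k\omega_k^2\le C\rho_P$, so no logarithm is needed for $S^2\le Cx$.

Put $E_k=V_k-V$, $Y_k=E_k-E_{k+1}$ and $Z=\sum_kZ_k=M(E_0-E)$. Expanding (3.2) gives

$$
\Psi_P=\Pi-UZ'-ZU'+\varepsilon UU'+N^{-1}I+\sum_{k<K}\lambda_k^{-1}Z_kZ_k'. \tag{A.2}
$$

*Step 2: the last sum.* There is a variable $\kappa=O_p(1)$, not depending on $k$, such that

$$
\begin{aligned}
\|Z_k\|&\le\kappa\|Y_k\|,\\
|Z_k'\bar a|&\le\kappa\big(|Y_k'\bar a|+\|Y_k'\widetilde V\|\big),\\
\|V'Z_k\|&\le\kappa\big(\|\widetilde E'Y_k\|+\varepsilon\|Y_k\|\big).
\end{aligned}
$$

The last line uses $\|\widetilde E'\widehat V\|=O_p(\varepsilon)$. Fold 3 is independent of all the $Y_k$. By Lemma A.1, the three quantities multiplying $\kappa$ have $L^2$ norms at most $C\sqrt{v_k/N}$, $C\sqrt{r_k/N}$ and $C\varepsilon\sqrt{v_k/N}$, respectively. Furthermore,

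$$
\sum_{k<K}\frac{\sqrt{r_kv_k}}{N\lambda_k}=\frac{S^2}{\sqrt x}\le C\sqrt x .
$$

The Cauchy–Schwarz and Markov inequalities now give

$$
\sum_k\lambda_k^{-1}|Z_kZ_k'\bar a|=O_p(\sqrt x),\qquad 
\sum_k\lambda_k^{-1}|V'Z_kZ_k'\bar a|=O_p(\varepsilon\sqrt x).
$$

*Step 3: the other terms.* Since $\|Z\|+\|E\|=O_p(\sqrt x)$, condition (b) follows from (A.2).

The argument of Step 2 also gives $\|V'Z\|=O_p(\varepsilon)$ and $|E_0'M'\bar a|=O_p(\varepsilon)$. Thus $Z'\bar a=-E'M'\bar a+O_p(\varepsilon)=O_p(\sqrt\varepsilon)$, and

$$
V'(\Pi-UZ')\bar a=-E'\Pi\bar a-Z'\bar a+E'UZ'\bar a=E'(M'-\Pi)\bar a+O_p(\varepsilon).
$$

Because $M\widehat V=0$, we have $M'=\Pi M'$, so $M'-\Pi=-\Pi\widetilde V(\widehat V'\widetilde V)^{-1}\widehat V'$. Finally,

$$
E'\Pi\widetilde V=E'\Pi\widetilde E-E'\Pi E=O_p(\varepsilon),
$$

since $\Pi E$ is independent of fold 3. The terms $\varepsilon UU'$ and $N^{-1}I$ are $O_p(\varepsilon)$. This proves (a). ∎

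## Appendix B: Lower Bounds

The three classes are invariant under orthogonal changes of coordinates, so we may take $Q_t=I$.

### B.1. The Gaussian Models

Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\psi(0)=1$. Let $C_\psi\ge1$ bound its $\beta$-Hölder norm. For $0<r\le\sqrt N$, put $\delta=\sqrt{r/N}$ and $h=(C_\psi\delta)^{1/\beta}$.

Let $d$ be the largest power of two with $2d\le J_r$, so that $d>J_r/4\ge R$. Let $b=b_1,b_2,\dots,b_R$ be the first $R$ coordinate vectors. Let $\theta$ have independent, symmetric entries $\pm d^{-1/2}$ in coordinates $d+1,\dots,2d$, and zeros elsewhere. Define

$$
G(s)=\big(b+\delta\psi(s/h)\theta,\ b_2,\dots,b_R\big).
$$

For large $N$, the choice of $h$ ensures the smoothness in Assumption 4.1. Condition (2.1) holds because $\alpha_J>\delta$ for $J<J_r$. With $g=b+\delta\theta$,

$$
\Sigma=I+Ngg'+N\sum_{i\geq2}b_ib_i'.
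$$

The quantity $a'\Sigma^{-1}a$ is at least the squared distance from $a$ to the loading space. So $\theta$ and $\theta+b$ belong to $\mathcal A$ for large $N$. Unless stated otherwise, probabilities below include the draw of $\theta$.

**Lemma B.1.** *Let $\mu$ be the conditional mean of $\theta$ given the data and the factors. Then $\mathbb E|\mu|^2\le Crn_r/d$. Every unit vector $\xi$ computed from the data satisfies $\mathbb E(\xi'\theta)^2\le(1+Crn_r)/d$.*

*Proof.* Put

$$
s=\frac rd\sum_{t\le T}\psi^2\Big(\frac{t-T-1}{\tau h}\Big)f_{1t}^2 . \tag{B.1}
$$

At most $\min(T,\tau h)\le Cn_r$ terms are nonzero, so $\mathbb Es\le Crn_r/d$. The signs $\sigma_j=\sqrt d\,\theta_j$ are independent given the data and the factors. Their conditional means are $\widehat\sigma_j=\tanh(s\sigma_j+\sqrt sX_j)$, where the $X_j$ are standard normal and independent of $s$ and $\theta$. Since $\tanh$ is odd and 1-Lipschitz,

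$$
\mathbb E\widehat\sigma_j^2=\mathbb E\sigma_j\widehat\sigma_j=\mathbb E\tanh(s+\sqrt sX_j)\le\mathbb Es .
$$

This proves the first claim. The second follows because the conditional covariance matrix of $\theta$ is at most $I/d$. ∎

Now let $1/N\le x\le1$ and $\varepsilon=\sqrt{x/N}$. For $a\in\mathcal A$ with $1\le|a|\le2$, put $w_a=\Sigma^{-1}a/(a'\Sigma^{-1}a)$. If $a'w=1$, then

$$
\mathcal R(w;a)=(a'\Sigma^{-1}a)\,(w-w_a)'\Sigma(w-w_a).
$$

Also $|g'w_a|\le C/N$, because $g$ is an eigenvector of $\Sigma$ with eigenvalue at least $N$. Therefore $\mathcal R(w;a)\le x$ implies

$$
|w-w_a|\le C\sqrt x,\qquad |g'w|\le C\varepsilon. \tag{B.2}
$$

For a positive definite $\Omega$, write

$$
q=\theta'\Omega\theta,\qquad p=b'\Omega\theta,\qquad m=b'\Omega b.
$$

Let $P_*$ be the projection on coordinates $d+1,\dots,2d$.

**Lemma B.2.** *If $\mathcal R(\Omega\theta;\theta)\le x$, then*

$$
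|p+\delta q|\le C\varepsilon q,\qquad |P_*\Omega\theta-q\theta|\le C\sqrt x\,q .
$$

*If also $\mathcal R(\Omega(\theta+b);\theta+b)\le x$ and $\delta^2\le\varepsilon$, then $m\le C\varepsilon q$ for large $N$. The statements include the case $\delta=0$.*

*Proof.* Apply (B.2) to $w=\Omega\theta/q$. The vector $w_\theta$ lies in the span of $b$ and $\theta$ and satisfies $\theta'w_\theta=1$. Thus $P_*w_\theta=\theta$, which gives the first two claims. For the target $\theta+b$, (B.2) gives

$$
m+\delta p+(p+\delta q)\le C\varepsilon(q+2p+m)\le2C\varepsilon(q+m).
$$

Since $\delta|p|\le\delta(\delta+C\varepsilon)q\le C\varepsilon q$ and $\varepsilon\to0$, the last claim follows. ∎

### B.2. Proof of Theorem 4.2

Let $\rho=\min(\rho_*,1)$ and $x=c\rho$, where $c$ is small. The constants $C$ below do not depend on $c$.

*Case 1: $(\rho/2)\,n_{\rho/2}\le1$.* Use the construction with $r=c_1\rho$, but take $\theta=\pm b_0$, where $b_0$ is coordinate vector $R+1$. Lemma B.1 holds with $d=1$. For a small constant $c_1$, it gives $\mathbb E|\mu|\le1/2$. Every estimate of the sign then errs with probability at least $1/4$.

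Consider any portfolio with $b_0'w=1$ and regret at most $x$ for the target $b_0$. By (B.2), $|b'w\pm\delta|\le C\varepsilon<\delta$ when $c/c_1$ is small. So the sign of $-b'w$ is the true sign. The regret therefore exceeds $x$ with probability at least $1/4$.

*Case 2: $(\rho/2)\,n_{\rho/2}>1$.* Here $\rho_A\le\rho/2$. In particular $*\ne A$, so Case 1 proves (i).

The second supremum in the definition of $\rho_*$ is at least $\rho$. Choose $r_0$ at which the minimum inside it is at least $\rho/2$, and use $r=\min(r_0,\sqrt{Nx})$. For large $N$,

$$
r\ge\frac{x}{2c},\qquad rn_r>1,\qquad \delta^2\le\varepsilon,\qquad v_r^2\ge\frac{Nx}{2c}.
$$

By Lemma B.1, every unit vector $\xi$ computed from the data satisfies

$$
\mathbb E(\xi'\theta)^2\le\gamma:=Cr/v_r,\qquad\text{and}\qquad \varepsilon\gamma\le C\sqrt c\,\delta^2. \tag{B.3}
$$

In particular $\gamma\le C\sqrt c$.

Suppose that the conclusion fails for $\Omega=\widehat\Omega$. With probability at least $9/10$, both $\theta$ and $\theta+b$ then have regret at most $x$. Since $\delta/\varepsilon\ge(2c)^{-1/2}$, Lemma B.2 gives, on this event,

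$$
|p|\ge\delta q/2,\qquad m\le C\varepsilon q. \tag{B.4}
$$

*Class F.* Since $\|\Omega\|\le C_1$, we have $|\Omega b|^2\le C_1m$. Also $\Omega\succeq(I-P_L)/C_1$, where $P_L$ projects on the columns of $L$. By (B.3), $\mathbb E|P_L\theta|^2\le\bar R\gamma$. Apply Markov's inequality to this bound and to (B.3) with $\xi=\Omega b/|\Omega b|$. For small $\gamma$, with probability at least $8/10$,

$$
p^2\le C\gamma m,\qquad 1/C\le q\le C. \tag{B.5}
$$

On the intersection of (B.4) and (B.5), $\delta^2\le C\gamma\varepsilon\le C\sqrt c\,\delta^2$. This is impossible for small $c$.

*Class P.* We first note that $rv_r/N\ge x^2/(4c)$. If $r=r_0$, the left side is at least $\rho^2/4$. Otherwise it is at least $x/\sqrt{2c}$, and $x\le c$. Consequently,

$$
\varepsilon\sqrt{x\gamma}\le C\sqrt c\,\delta^2 . \tag{B.6}
$$

The eigenvalues of $\Omega$ are now unrestricted, so we use a resolvent. Put

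$$
A=P_*\Omega P_*,\qquad y=P_*\Omega b,\qquad 
\kappa=\max\{1,\sqrt{x/\gamma}\},
$$

$$
\lambda=\kappa m/\varepsilon,\qquad \xi=(A+\lambda I)^{-1}y .
$$

The vector $\xi$ depends only on the data. Positive definiteness gives $yy'\preceq mA$, so

$$
|\xi|^2\le m\,\|(A+\lambda I)^{-1}A(A+\lambda I)^{-1}\|\le m/\lambda=\varepsilon/\kappa .
$$

Moreover,

$$
p=y'\theta=(q+\lambda)\,\xi'\theta+\xi'(A\theta-q\theta).
$$

By (B.3), $|\xi'\theta|\le\sqrt{10\gamma}\,|\xi|$ with probability at least $9/10$. On the event that gave (B.4), we have $\lambda\le C\kappa q$ and $|A\theta-q\theta|\le C\sqrt x\,q$. With positive probability, therefore,

$$
\delta q/2\le C\sqrt{\varepsilon/\kappa}\,(\kappa\sqrt\gamma+\sqrt x)\,q .
$$

Squaring and using (B.3) and (B.6),

$$
\delta^2\le C\varepsilon(\kappa\gamma+x/\kappa)\le C\varepsilon(\gamma+\sqrt{x\gamma})\le C\sqrt c\,\delta^2,
$$

which is again impossible.

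*Part (ii).* Without characteristics, the construction can be made in any orthonormal basis. In Case 1, take $b_0=\mathbf 1/\sqrt N$.

In Case 2, use the Haar basis, with $b=\mathbf 1/\sqrt N$ and $d=N/2$. Then $\sqrt N\theta$ is a vector of signs. For $i=1,\dots,4$, obtain $a_i$ from $b$ by changing signs on the $i$th quarter of the assets. Choose $b_2,\dots,b_R$ among the Haar vectors orthogonal to all the $a_i$ and to the finest level. Then $a_i\in\mathcal A$ and $\sum_ia_i=2b$.

Suppose that $\theta,a_1,\dots,a_4$ all have regret at most $x$. By (B.2) and $\|\Omega\|\le C_1$, we get $|m+\delta p|=|g'\Omega b|\le C\varepsilon$. Lemma B.2 gives $\delta q/2\le|p|\le C\delta$, so $m\le C\varepsilon$. If each target failed with probability below $1/20$, this event would intersect (B.5), giving the same contradiction as before.

The lower bound therefore holds for some target that is a vector of signs. Changing the corresponding signs of the assets turns this target into $\mathbf 1$ and gives another Gaussian model. By equivariance, the regret is unchanged. ∎

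### B.3. Proof of Theorem 4.3

Let $n^\circ=\tau^{\beta/(\beta+1)}=\sqrt{N/\rho^\circ}$. Choose $x=K_0\rho^\circ$ so that the regret exceeds $x$ with probability at most $1/20$, for every Gaussian model and target. Use the construction without characteristics at $r=K_1x$, where $K_1$ is a large constant. Then

$$
d\asymp N,\qquad n_r\asymp n^\circ,\qquad rn_r\to\infty,\qquad \gamma:=Crn_r/N\to0.
$$

Lemma B.2 gives $|p|\ge\delta q/2$ with probability at least $19/20$. The proof of (B.5) applies with this $\gamma$. So, with probability at least $3/4$ under the mixture over $\theta$,

$$
m\ge\delta^2/(C\gamma)\ge c_2/n^\circ \tag{B.7}
$$

for a constant $c_2>0$. The event $\{m\ge c_2/n^\circ\}$ depends only on the data.

Given the factors, the likelihood ratio of the mixture to $\mathbb P_0$ is a product of $d$ terms $e^{-s/2}\cosh(\sqrt sX_j)$. Here $s$ is defined in (B.1), and the $X_j$ are independent standard normal variables under $\mathbb P_0$. The conditional $\chi^2$ divergence is thus

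$$
\cosh(s)^d-1\le e^{ds^2/2}-1.
$$

Since $\sqrt d\,\mathbb Es=O(\sqrt{\rho^\circ})\to0$, the total variation distance tends to zero. Hence $\mathbb P_0(m\ge c_2/n^\circ)\ge1/2$ for large $N$.

Fix one value of $\theta$, and apply Lemma B.2 with $\delta=0$ at regret level $c\rho^\circ$. If both $\theta$ and $\theta+b$ meet this level, then $m\le C\sqrt c/n^\circ$. For small $c$, this contradicts (B.7). One of the two targets therefore fails with probability at least $1/4$. ∎

## Appendix C: Remaining Proofs

**Proof of Corollary 4.1.** For $r\le N$, we have $r=N(n_r/\tau)^{2\beta}$. Solving $rn_r=1$ gives $\rho_A$.

Without characteristics, $v_r^2/N=N/n_r^2$. Solving $r=N/n_r^2$ gives $\rho^\circ$, which is at least $\rho_A$ by the lower bound on $N$. For $\beta>1/2$, the function $\sqrt{rv_r/N}=\sqrt{r/n_r}$ increases in $r$. It meets $N/n_r^2$ at $n_r=(N\tau^{2\beta})^{1/(2\beta+3)}$. The bounds on $N$ ensure that $r\le N$ and $rn_r\ge1$ at this point. Thus $r\ge\sqrt{r/n_r}\ge\rho_A$ there, and the common value is $\rho_P$.

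For (ii), $J_r=N$ when $r<N\zeta^2$, which gives the lower bound. At $r=4\max(\rho_A,N\zeta^2)$, we have $J_r\le C\sqrt{N/r}$ and $1/n_r\le r$. Hence $v_r^2/N\le Cr$, and so $\rho_F\le Cr$. Together with $\rho_F\le\rho^\circ$, this gives the upper bound. ∎

**Proof of Corollary 4.2.** By Theorem 4.2, applied along subsequences, $\rho_*\to0$ is necessary. By Theorem 4.1, it is sufficient. For class P we use the version without the logarithm in the first column, and $\widehat\Omega_F$ in the second.

Corollary 4.1 converts $\rho_*\to0$ into the stated conditions, apart from two ranges. If $N<T^{\beta/(\beta+1)}$, then $\rho^\circ\le\rho_A$, so all three rates equal $\rho_A$ and tend to zero. If $N>T^3$ and there are no characteristics, the choice $r=N$ gives $\rho_P\ge1$. ∎

**Proof of Proposition 4.1.** Let $\widehat S=\operatorname{av}_{0,n}y_ty_t'$ and $\Sigma_c=\Lambda\Sigma_f\Lambda'$. Bernstein's inequality gives $\|\widehat S-\Sigma\|_{\max}\le C\delta_N$ with probability tending to one. On this event, the rows of $\widehat S-\Sigma_c$ have norm at most $C\sqrt N\delta_N$, and $\|\widehat S-\Sigma_c\|\le CN\delta_N$.

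Let $W_0$ contain the $R$ leading eigenvectors of $\widehat S$. By Weyl's inequality, both $W_0'\widehat SW_0$ and $W_0'\Sigma_cW_0$ are at least $NI/C$. The leading rank-$R$ part of $\widehat S$ is

$$
\widehat S_R=\widehat SW_0(W_0'\widehat SW_0)^{-1}W_0'\widehat S.
$$

The same expression with $\Sigma_c$ in place of $\widehat S$ equals $\Sigma_c$. The rows of $\Sigma_cW_0$ have norm at most $C\sqrt N$. Comparing the three factors in turn gives $\|\widehat S_R-\Sigma_c\|_{\max}\le C\delta_N$.

Thus $\|\widehat S-\widehat S_R-\Sigma_u\|_{\max}\le t_N/2$ for some $t_N=C\delta_N$. As in Bickel and Levina (2008), set to zero the entries of $\widehat S-\widehat S_R$ that are at most $t_N$ in absolute value. The error in entry $(i,j)$ is then at most $3\min\{|(\Sigma_u)_{ij}|,t_N\}$. Summing along rows bounds the spectral error by $3m_Nt_N^{1-q}$. Clipping the eigenvalues to $[1/C_0,C_0]$ at most doubles it. ∎
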